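# Continuous-Time Policy Search with Controlled Volatility: Near-Parametric Sample Complexity without a Critic or a Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many discretely observed episodes are needed to find the best policy in a class $\Pi$ for an unknown diffusion whose drift and volatility are both controlled. For bounded, Lipschitz, uniformly elliptic coefficients on $\mathbb R^d$, smooth policies and a fixed horizon, we prove that for every $\gamma>0$,
$$C_\gamma\,e^{\gamma d}\,\varepsilon^{-2-\gamma}\log|\Pi|$$
episodes suffice to reach accuracy $\varepsilon$. The bound is uniform in the observation step. It requires no critic, model class, coverage condition or realizability, and no smallness of the volatility control. The episodes come from one open-loop rule that repeats random actions on many time scales, and explicit weights convert them into value estimates for all policies at once. The proof rests on dimension-free parabolic estimates for complex mixtures of transition operators. We also show that $\exp(cd^{1/6})$ episodes can be necessary. The worst-case cost is therefore subexponential, but not polynomial, in the dimension.

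## 1 Introduction

In continuous-time reinforcement learning (RL), an agent steers a stochastic differential equation that it does not know, and it sees the state only on a time grid. Policy-based methods fix a class of randomized feedback laws and search it for the best one [2, 3].

Hernandez, Qing, Zhou and Zhu [1] analyze such a method when the action enters both the drift and the diffusion matrix. Their iterates converge geometrically up to a floor determined by a critic error and a score-regression error. Bounds on these two errors are hypotheses of their theorem, and some are measured under the unknown optimal policy. This leaves open whether the best policy in a class can be learned from a reasonable amount of data when no accurate critic is available.

None of the standard approaches settles the question. Running each policy separately costs $|\Pi|\varepsilon^{-2}$ episodes. Nonparametric estimation of the model or the value function has an exponent in $1/\varepsilon$ that grows with $d$. Importance sampling over a horizon $T$ with step $\Delta t$ has variance exponential in $T/\Delta t$.

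Controlled volatility adds a more basic obstruction. Policies with different quadratic variations have mutually singular path laws in the continuous-time limit. Even a learner who knew the model would have no likelihood ratio with which to transfer data between them.

### Our contribution

First, we construct an exploration rule and weights $W^\pi$ that reproduce the time-$T$ state distribution of every smooth policy to accuracy $\tau$, with second moment at most $e^{C(1+T)}\tau^{-\gamma}$ (Theorem 4.1). Neither the rule nor the weights use the coefficients. The constant depends on neither $d$ nor $\Delta t$.

Second, we deduce that policy search has the sample exponent $2$ of supervised learning, up to an arbitrarily small loss, in every dimension (Theorem 4.2). The guarantee is relative to the best policy in $\Pi$ and has no error floor.

Third, we prove that no bound polynomial in $d$, $1/\varepsilon$ and $\log|\Pi|$ exists, even with zero drift and two actions (Theorem 4.4).

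These results concern the number of episodes. Evaluating one policy is cheap, but we give no efficient method for maximizing over $\Pi$.

### Related work

**Learning controlled diffusions.** The PhiBE approach builds a surrogate generator from observed increments [1, 5]. Yao, Zhang, Yang and Zhu [6] obtain a local end-to-end bound for it, with linear features and an action-independent covariance. Mou [7] shows that ellipticity yields oracle inequalities for value-based learning. His work is the closest in spirit to ours, but its bounds contain the approximation errors of the value and advantage classes. Blanchet, Hao and Xu [8] prove regret bounds uniform in the step, with end-to-end guarantees for a parametric drift and constant covariance. Ma, Wang, Zhang and Zhou [9] treat unknown drifts, and allow controlled diffusion in one dimension under a smallness condition. We know of no earlier guarantee for general controlled volatility that is logarithmic in $|\Pi|$ and has a sample exponent independent of $d$ without a model or value class.

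**Agnostic policy search.** The reuse of trajectories across a policy class goes back to Kearns, Mansour and Ng [10]. In general Markov decision processes, agnostic search can require a number of episodes exponential in the number of steps. Tractability is known under structure on the policy class [11] or low-rank dynamics [12]. For the growth of policy gradient variance as $\Delta t\to0$, see [13, 14].

**Sources of the technique.** Action repetition is a familiar exploration device [14, 15]. Taylor expansions of a policy's value appear in [16], and polynomial extrapolation in a treatment intensity appears in [17]. Truncating a many-parameter expansion by Cauchy estimates is standard for parametric PDEs [18]. We also use Davies' exponential weights [19], the second energy inequality for elliptic operators [20], Peetre's $K$-functional, and the median of means [21]. Our contribution is the multiscale design and the proof that it remains stable under complex perturbations of the second-order coefficients.

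## 2 Continuous-time reinforcement learning

Let $\mathcal A$ be a standard Borel action space with a reference probability measure $\nu$. The state solves
$$
ds_t=b(s_t,a_t)\,dt+\Sigma(s_t,a_t)^{1/2}\,dB_t,\qquad s_0\sim\rho_0,\qquad s_t\in\mathbb R^d .
$$
Fix $\Delta t\in(0,1]$ and put $t_i=i\Delta t$. A policy is a density $\pi(a|s)$ with respect to $\nu$. It is executed by drawing an action at each $t_i$ and holding it until $t_{i+1}$. We write $\mathbb E^\pi$ for the resulting expectation. Given $\lambda\ge0$ and probability weights $(\omega_i)_{i\geq0}$, the objective is
$$
J_{\Delta t}[\pi]=\sum_{i\ge0}\omega_i\,\mathbb E^\pi\big[r^\pi_\lambda(t_i,s_{t_i})\big],\qquad
r^\pi_\lambda(t,s)=\int\big(r(t,s,a)-\lambda\log\pi(a|s)\big)\pi(a|s)\,\nu(da).
$$
This includes terminal, finite-horizon and discounted rewards. The learner does not know $b,\Sigma,r$ or $\rho_0$. It runs independent episodes from $\rho_0$ and observes states and rewards at grid times.

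Fix constants $K\ge1$ and $m\in\mathbb N$.

**Assumption 1 (Model).** The coefficients are Borel, and Lipschitz in $s$. For all $a$, almost all $s$ and all $\xi\in\mathbb R^d$,
$$
K^{-1}I\preceq\Sigma\preceq KI,\qquad |b|+|\operatorname{div}\Sigma|\le K,\qquad \sum_{k=1}^d|(\partial_k\Sigma)\xi|^2\le K^2|\xi|^2 .
$$
The initial law has a density with $\|\rho_0\|_{L^2}\le e^{Kd}$ and $\int e^{|s|^2/K}\rho_0(s)\,ds\le e^{Kd}$.

**Assumption 2 (Policies and reward).** There are a compact set $U\subset[0,1]^m$ and known probability measures $\mu_u(da)=\mu(a|u)\nu(da)$, $u\in U$, with the following properties.

1. $\|\mu(\cdot|u)\|_{L^2(\nu)}\le K$ and $\|\mu(\cdot|u)-\mu(\cdot|u')\|_{L^2(\nu)}\le K|u-u'|$.
2. Each $\pi\in\Pi$ has the form $\pi(a|s)=\mu(a|u^\pi(s))$. The map $u^\pi$ is $C^2$ and $K$-Lipschitz, and the Hessian of each component has nuclear norm at most $K$.
3. The reward is Borel, and $\int(r(t,s,a)-\lambda\log\mu(a|u))^2\mu(a|u)^2\nu(da)\le K^2$ for all $t,s,u$.

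All uniformly elliptic coefficients that are bounded and Lipschitz, uniformly in $a$, satisfy the three coefficient bounds for some $K$. The dependence on the action is otherwise arbitrary, and the reward may be discontinuous. One may think of $u^\pi$ as a smooth network that outputs the probabilities of finitely many actions, or the bounded mean of a Gaussian.

**Remark 2.1 (The exploratory objective).** Let $J$ be the corresponding objective for the policy-averaged diffusion of [1, 2]. A policy that is $\varepsilon$-optimal in $\Pi$ for $J_{\Delta t}$ is $(\varepsilon+2\max_\Pi|J-J_{\Delta t}|)$-optimal for $J$. The extra term is the error of executing a policy on a grid, whose decay as $\Delta t\to0$ is studied in [4]. Our bounds are uniform in $\Delta t$, so refining the grid costs no further episodes.

**Overview.** Section 3 describes the algorithm. Section 4 states the results and sketches their proofs. The complete proofs are in the Appendix.

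## 3 Data-driven algorithm

### 3.1 Multiscale exploration

Fix a horizon $T=H\Delta t$. The design has parameters $\eta\in(0,1/32]$ and $h_*\in(0,1)$, and integers $M\ge16$ and $k_0,n_0\ge1$.

If $\Delta t>h_*$ or $H=0$, we draw all actions from $\nu$ and use the ordinary weight $W^\pi=\prod_{i<H}\pi(a_{t_i}|s_{t_i})$. Otherwise, choose $L\ge0$ with $M^L\Delta t\in(h_*/M,h_*]$, and for $0\le j\le L$ set
$$
n_j^\circ=M^{L-j},\qquad h_j=n_j^\circ\Delta t,\qquad p_j=h_j^{2\eta},\qquad \iota_0=1,\qquad \iota_j=h_j^2\quad(j\ge1).
$$
A *cell of level $j$* is a nonempty set of steps of the form $\{i: kn^\circ_j\le i<(k+1)n^\circ_j,\ i<H\}$, with $k\ge0$ an integer. A cell of level $j<L$ has at most $M$ children. All of them, except possibly the last, have $n^\circ_{j+1}$ steps. Cells of level $L$ are single steps.

Let $\mathcal N_j$ be a maximal $\sqrt{h_j}$-separated subset of $U$. Let $[u]_j$ be the point of $\mathcal N_j$ nearest to $u$, with ties broken in a fixed order. Then $|u-[u]_j|\le\sqrt{h_j}$ and $|\mathcal N_j|\le C(m)h_j^{-m/2}$.

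**Algorithm 1 (One exploratory episode).**

1. Draw an intensity $x$ uniformly from the nodes $x_l=1+l/k_0$, $0\le l\le k_0$.
2. For each cell $I$, from coarse to fine, do the following with fresh randomness. Here $j$ is the level of $I$.
   - *Restart.* With probability $\iota_j$, draw $V_I$ uniformly from $\mathcal N_j$ and set $\bar w_I=\mu_{V_I}$. Otherwise set $\bar w_I=w_{\mathrm{parent}(I)}$.
   - *Action list.* Draw $q_I\ge1$ with $\mathbb P(q_I=q)=2^{-q}$, and draw $a_{I,1},\dots,a_{I,q_I}$ independently from $\nu$. Let $y_I$ be their empirical measure, and set $w_I=(1-xp_j)\bar w_I+xp_j\,y_I$.
3. At step $i$, play an action drawn from $w_I$, where $I=\{i\}$ is the cell of level $L$.

The rule never looks at the state.

### 3.2 The weights

Fix $\pi$, write $u=u^\pi$, and let $s_I$ be the state at the start of a cell $I$ of level $j$. The *label* of $I$ is $v_I=[u(s_I)]_j$ if $j<L$, and $v_I=u(s_I)$ if $j=L$.

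Call $I$ *near* if $j\ge1$ and $|u(s_I)-v_{\mathrm{parent}(I)}|\le h_j^{1/4}$. Call it *far* otherwise. Set
$$
(\bar v_I,\chi_I)=
\begin{cases}
\big(v_{\mathrm{parent}(I)},\ (1-\iota_j)^{-1}\mathbf 1\{\text{no restart at }I\}\big),& I\text{ near},\\[2pt]
\big([u(s_I)]_j,\ |\mathcal N_j|\,\iota_j^{-1}\mathbf 1\{\text{restart at }I,\ V_I=[u(s_I)]_j\}\big),& I\text{ far}.
\end{cases}
$$
The direction $\phi_I=\mu(\cdot|v_I)-\mu(\cdot|\bar v_I)$ has mean zero under $\nu$. For a complex variable $\zeta$, define
$$
X_I=\frac{(2q_I)^{q_I}}{q_I!}\prod_{l=1}^{q_I}\frac{\zeta^j\phi_I(a_{I,l})}{xp_j},\qquad g_I=\chi_I(1+X_I),\qquad \Psi(\zeta)=\prod_Ig_I=\sum_{n\ge0}\Psi_n\zeta^n .
$$
On the event $x=x_l$, the weight is
$$
W^\pi=(k_0+1)\,c_l\sum_{n\le n_0}\Psi_n,\qquad c_l=\prod_{l'\ne l}\frac{x_{l'}}{x_{l'}-x_l}. \tag{1}
$$
The numbers $c_l$ extrapolate polynomials of degree at most $k_0$ to $x=0$. Computing (1) amounts to multiplying one binomial per cell modulo $\zeta^{n_0+1}$.

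### 3.3 Model-free policy search

Given an accuracy $\varepsilon$, let $\varrho_T^2=C_K(1+T)^2(d+\log(1/\varepsilon))$, where $C_K$ is a large constant depending only on $K$.

**Algorithm 2 (Policy search with failure probability $\alpha$).**

1. In each of $N$ episodes, choose $T=t_i$ with probability $\omega_i$ and run Algorithm 1 up to time $T$. Then draw $a\sim\nu$ and observe $r(T,s_T,a)$.
2. For each episode and each $\pi\in\Pi$, form
$$Y^\pi=W^\pi\,\mathbf 1\{|s_T|\le\varrho_T\}\,\big(r(T,s_T,a)-\lambda\log\pi(a|s_T)\big)\pi(a|s_T).$$
3. Split the episodes into $\lceil8\log(|\Pi|/\alpha)\rceil$ groups of equal size, discarding any remainder. Let $\widehat J[\pi]$ be a median of the group averages of $Y^\pi$.
4. Return a maximizer $\widehat\pi$ of $\widehat J$ over $\Pi$.

## 4 A sample complexity analysis

### 4.1 Off-policy evaluation

**Theorem 4.1 (Reweighting the state distribution).** *Suppose Assumptions 1 and 2 hold, and let $\gamma\in(0,1]$. There are $\eta,M,h_*$ and $C$, depending only on $(K,m,\gamma)$, with the following property. For every grid time $T$ and $\tau\in(0,1)$, one can choose $k_0,n_0\le C(1+T+\log(1/\tau))$, depending only on $(K,m,\gamma,T,\tau)$, such that*
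$$
\big|\mathbb E[W^\pi f(s_T)]-\mathbb E^\pi[f(s_T)]\big|\le\tau\,\|\rho_0\|_{L^2}\|f\|_{L^2},\qquad
\mathbb E\big[(W^\pi)^2\big]\le e^{C(1+T)}\tau^{-\gamma}
$$
*for all $\pi\in\Pi$ and all bounded $f\in L^2(\mathbb R^d)$. Here $\mathbb E$ refers to the exploratory episode.*

*Proof sketch.* The function $\Phi(x,\zeta)=\mathbb E[\Psi(\zeta)f(s_T)\mid x]$ is a polynomial in $(x,\zeta)$, although $X_I$ contains negative powers of $x$. At $x=0$, the factor $g_I$ shifts the action distribution on $I$ by exactly $\zeta^j\phi_I\nu$. At $\zeta=1$ these shifts telescope to $\pi$, so $\Phi(0,1)=\mathbb E^\pi f(s_T)$.

The data give access to $\Phi$, with bounded variance, for $x\in[1,2]$ and $|\zeta|=M^{-4\eta}$. To continue it to $(0,1)$, we bound it for large complex $x$ and $|\zeta|=M^{1/8}$. Complex volatilities rule out a useful bound on path space, so we estimate operators on $L^2$.

On a cell of level $j$, the weighted evolution differs from one with a frozen action distribution by a defect of size $h_j^\eta$. Parabolic smoothing shows that joining $M$ cells multiplies the defect by only $C\log M$. This is less than $M^\eta$ for large $M$, which closes an induction from fine to coarse scales. Cauchy estimates finish the proof. ∎

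### 4.2 Policy search

**Theorem 4.2 (Near-parametric sample complexity).** *Suppose Assumptions 1 and 2 hold, $\Pi$ is finite and $\gamma\in(0,1]$. There is $C=C(K,m,\gamma)$ such that, for all $\varepsilon,\alpha\in(0,1)$ and $\Delta t\in(0,1]$, Algorithm 2 with suitable parameters and*
$$
N\ \ge\ \Omega\,\varepsilon^{-2-\gamma}\log\frac{2|\Pi|}{\alpha},\qquad \Omega=\sum_i\omega_i\,e^{C(1+t_i)}(2+t_i)^{\gamma d},
$$
*satisfies, with probability at least $1-\alpha$,*
$$
\max_{\pi\in\Pi}\big|\widehat J[\pi]-J_{\Delta t}[\pi]\big|\le\frac\varepsilon2
\qquad\text{and}\qquad
J_{\Delta t}[\widehat\pi]\ge\max_{\pi\in\Pi}J_{\Delta t}[\pi]-\varepsilon .
$$

*Proof sketch.* Restrict the reward to a ball that contains $s_T$ with high probability. The product of the two $L^2$ norms in Theorem 4.1 is then at most exponential in $d$. It enters only through the choice of $\tau$, so only a small power of it reaches the variance. A median-of-means bound and a union bound conclude. ∎

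**Remark 4.3 (Special cases).**

(a) If $\omega$ is supported in $[0,T]$, replace $\gamma$ by $\gamma/(1+\log(2+T))$. This gives the bound in the abstract, with a constant depending on $(K,m,T,\gamma)$. The exponent $2$ is already needed to compare two means.

(b) For discounting at rate $\beta$, take $\omega_i=(1-e^{-\beta\Delta t})e^{-\beta t_i}$. If $\beta>C$, then $\Omega$ is bounded uniformly in $\Delta t$. For any $\beta>0$, truncation at $T=\beta^{-1}\log(8K/\varepsilon)$ gives the exponent $2+\gamma+C/\beta$, up to logarithmic factors. This exponent is again independent of $d$.

(c) Suppose that $u^{\pi_\theta}$ and $r_\lambda^{\pi_\theta}$ are uniformly Lipschitz in a parameter $\theta$ ranging over a bounded subset of $\mathbb R^p$. On a horizon $T$, coupling the actions shows that $J_{\Delta t}$ is $O(1+T/\Delta t)$-Lipschitz in $\theta$. A net then gives an $\varepsilon$-optimal parameter, with $\log|\Pi|$ replaced by $O(p\log((2+T)/(\varepsilon\Delta t)))$.

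### 4.3 The dependence on the dimension

The factor $e^{\gamma d}$ cannot be replaced by a polynomial.

**Theorem 4.4 (Lower bound).** *There are absolute constants $K,c>0$ such that the following holds for all large $d$ and all $\Delta t=1/H\le d^{-2}$. Let $\lambda=0$ and let $\omega$ be the point mass at time $1$. There exist a model with $b=0$ and two actions, a class with $\log_2|\Pi|=\lfloor cd^{1/6}\rfloor$, and a family of $\{0,1\}$-valued rewards, all satisfying Assumptions 1 and 2 with $m=1$, with this property. Any learner that returns a $\frac12$-optimal member of $\Pi$ with probability at least $\frac23$, for each of these rewards, needs*
$$N\ge\tfrac23|\Pi|-1$$
*episodes. This holds even if the learner is adaptive, knows the dynamics and observes whole paths.*

*Proof sketch.* The squared norm of a large block of coordinates measures its accumulated variance accurately. One block serves as a clock, and $k$ others record the average action during $k$ successive periods. The reward is paid only when the $k$ records match a hidden sign pattern. ∎

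## 5 Conclusion

For uniformly elliptic diffusions, the best smooth policy in a class can be learned at almost the parametric rate without a critic or a model, even when the policy controls the volatility. Several questions remain. Our constants are large, and the coefficients must be bounded, which excludes linear-quadratic models. The true dependence on the dimension lies between $\exp(cd^{1/6})$ and $e^{o(d)}$. We have not determined the optimal exponent for small discount rates.

## A Appendix

### A.1 Parabolic estimates for complex mixtures

For a fixed action, the generator is
$$\mathcal L^af=\tfrac12\operatorname{div}(\Sigma\nabla f)+(b-\tfrac12\operatorname{div}\Sigma)\cdot\nabla f .$$
We use the standard fact that, for bounded Lipschitz uniformly elliptic coefficients, $\mathcal L^a$ with domain $H^2(\mathbb R^d)$ generates a strongly continuous semigroup on $L^2$ that agrees with the transition semigroup. Functions are complex-valued.

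Put $P^a=e^{\Delta t\mathcal L^a}$ and $G^a=P^a-I$. For a complex measure $w$ on $\mathcal A$, put $P^w=\int P^a\,w(da)$ and $G^w=\int G^a\,w(da)$, and let $|w|$ be its total variation norm. Let $\mathcal W(c)$ be the set of complex measures of mass one that lie within distance $c$ of some probability measure.

A *weight* is a bounded real Lipschitz function $\psi$, and $\|f\|_\psi=\|e^\psi f\|_{L^2}$.

**Lemma A.1.** *There are $c_*\in(0,1]$ and $C$, depending only on $K$, with the following property. Let $\Delta t\le h\le1$, $\operatorname{Lip}\psi\le2h^{-1/2}$ and $0\le n\le h/\Delta t$. Let $w\in\mathcal W(c_*)$ and $S=P^w$. Then, for every $a$ and every $w'$ of mass one with $|w'-w|\le c_*$,*
$$\|S^nf\|_\psi+(n+1)\|G^aS^nf\|_\psi\le C\|f\|_\psi, \tag{2}$$
$$\|G^a(S^n-I)f\|_\psi\le C\|G^wf\|_\psi, \tag{3}$$
$$\|((P^{w'})^n-S^n)f\|_\psi\le C|w'-w|\,\|f\|_\psi. \tag{4}$$

*Proof.* All norms and inner products are those of $L^2(e^{2\psi}ds)$, with the Frobenius norm on matrices. Put
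$$\kappa=2h^{-1/2},\qquad \Delta_\psi=\Delta+2\nabla\psi\cdot\nabla,\qquad \Lambda=\kappa^2-\Delta_\psi .$$
The operator $\Lambda$ is self-adjoint with domain $H^2$, and $\|f\|_1^2:=\|\Lambda^{1/2}f\|^2=\kappa^2\|f\|^2+\|\nabla f\|^2$.

*Step 1: two coercivity estimates.* In the unweighted space, Plancherel's theorem gives $\|\operatorname{div}Y\|_{L^2}\le\|\nabla Y\|_{L^2}$. Taking $Y=e^\psi X$ yields $\|\operatorname{div}X\|\le\|\nabla X\|+2\kappa\|X\|$. By Assumption 1,
$$\|\mathcal L^af\|+\|\Delta_\psi f\|+\|\Lambda f\|\le C(\|\nabla^2f\|+\kappa\|f\|_1). \tag{5}$$
One integration by parts gives
$$|\langle\mathcal L^af,g\rangle|\le C\|f\|_1\|g\|_1,\qquad -\operatorname{Re}\langle\mathcal L^af,f\rangle\ge c\|\nabla f\|^2-C\kappa^2\|f\|^2 .$$
Two integrations by parts give, first for test functions and then for $X\in H^1$ and $f\in H^2$,
$$\langle\operatorname{div}X,\Delta_\psi f\rangle=\sum_k\langle\partial_kX,\ \nabla\partial_kf+2(\partial_kf)\nabla\psi\rangle .$$
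Take $X=\frac12\Sigma\nabla f$, so that $2\partial_kX=\Sigma\nabla\partial_kf+(\partial_k\Sigma)\nabla f$. Assumption 1, (5) and Young's inequality give
$$-\operatorname{Re}\langle\mathcal L^af,\Lambda f\rangle\ge c\|\nabla^2f\|^2-C\kappa^2\|f\|_1^2 .$$

Let $A=C_0\kappa^2-\mathcal L^a$, with $C_0=C_0(K)$ large. Then $\operatorname{Re}\langle Af,\Lambda f\rangle\ge c(\|\nabla^2f\|+\kappa\|f\|_1)^2$. Together with (5), this shows that $\|\Lambda f\|$ is comparable to $\|\nabla^2f\|+\kappa\|f\|_1$. Hence, for $i=0,1$,
$$
\operatorname{Re}\langle Af,\Lambda^if\rangle\ge c\|\Lambda^{\frac{i+1}2}f\|^2,\qquad
|\langle Af,\Lambda^ig\rangle|\le C\|\Lambda^{\frac{i+1}2}f\|\,\|\Lambda^{\frac{i+1}2}g\| . \tag{6}
$$

*Step 2: one step with one action.* Put $Q^a=e^{-\Delta tA}$, $\mathsf B=\Delta t\Lambda(I+\Delta t\Lambda)^{-1}$ and $|f|_{\mathsf B}^2=\langle\mathsf Bf,f\rangle$. For $f\in H^2$, let
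$$f(t)=e^{-tA}f,\qquad \mathcal E_i(f)=\int_0^{\Delta t}\|\Lambda^{\frac{i+1}2}f(t)\|^2dt .$$
By (6), $\langle\Lambda^if(t),f(t)\rangle$ is nonincreasing and falls by at least $2c\,\mathcal E_i(f)$ on $[0,\Delta t]$. Also by (6), $\langle\Lambda^i\mathsf Bf(t),f(t)\rangle$ varies by at most $C\mathcal E_i(f)$ on this interval. Its time average is at most $\mathcal E_i(f)$, because $\mathsf B\le\Delta t\Lambda$. Therefore $\langle\Lambda^i\mathsf Bf,f\rangle\le C\mathcal E_i(f)$, and
$$\langle\Lambda^iQ^af,Q^af\rangle\le\langle\Lambda^if,f\rangle-c\langle\Lambda^i\mathsf Bf,f\rangle,\qquad i=0,1. \tag{7}$$
For $i=0$, these estimates extend to $f\in L^2$ by density.

By the spectral theorem,
$$|f|_{\mathsf B}^2=\min_{f=f_0+f_1}\big(\|f_0\|^2+\Delta t\|f_1\|_1^2\big),$$
and the minimum is attained at $f_0=\mathsf Bf$, $f_1=(I-\mathsf B)f\in H^2$. Note that $\Delta t\Lambda f_1=\mathsf Bf$. Apply (7) to $f_0$ with $i=0$ and to $f_1$ with $i=1$. The two decrements add up to
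$$c\big\langle(\mathsf B^3+\mathsf B^2(I-\mathsf B))f,f\big\rangle=c\|\mathsf Bf\|^2 .$$
Thus $Q=Q^a$ satisfies
$$\|Qf\|^2\le\|f\|^2-c|f|_{\mathsf B}^2,\qquad |Qf|_{\mathsf B}^2\le|f|_{\mathsf B}^2-c\|\mathsf Bf\|^2 . \tag{8}$$

We also have
$$\|(I-Q^a)f\|\le C\|\mathsf Bf\|,\qquad |\langle(I-Q^a)f,g\rangle|\le C|f|_{\mathsf B}|g|_{\mathsf B}. \tag{9}$$
The first bound follows from $\|(I-Q^a)f\|\le2\|f_0\|+\Delta t\|Af_1\|$. For the second, split $g=g_0+g_1$ in the same way. The first bound handles $g_0$. By (6), the term with $g_1$ is at most $C\mathcal E_0(f)^{1/2}\sqrt{\Delta t}\,\|g_1\|_1$. Finally, $\mathcal E_0(f)\le C\|f_0\|^2+2\Delta t\|f_1\|_1^2\le C|f|^2_{\mathsf B}$.

*Step 3: mixtures.* The operator $\mathsf B$ does not depend on $a$. By convexity, (8) holds for $Q_0=\int Q^aw_0(da)$ whenever $w_0$ is a probability measure.

Let $w$ have mass one and $|w-w_0|\le2c_*$. Then $Q:=\int Q^aw(da)=Q_0-Z$, where $Z=\int(I-Q^a)(w-w_0)(da)$. By (8) and (9), $|Q_0f|_{\mathsf B}\le|f|_{\mathsf B}$ and $\|\mathsf BQ_0f\|\le C\|\mathsf Bf\|$. Expanding the squares and using (9) again,
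$$\|Qf\|^2\le\|Q_0f\|^2+Cc_*|f|_{\mathsf B}^2,\qquad |Qf|_{\mathsf B}^2\le|Q_0f|_{\mathsf B}^2+Cc_*\|\mathsf Bf\|^2 .$$
For small $c_*$, (8) therefore holds on all of $\mathcal W(2c_*)$, with a smaller $c$. Its second inequality gives
$$c\|\mathsf Bf\|^2\le\operatorname{Re}\langle\mathsf B(f+Qf),f-Qf\rangle\le C\|\mathsf Bf\|\,\|(I-Q)f\| .$$
Hence $\|\mathsf Bf\|$ and $\|(I-Q)f\|$ are comparable.

*Step 4: iteration.* By (8), the sequences $\|Q^nf\|$, $|Q^nf|_{\mathsf B}$ and $\|(I-Q)Q^nf\|$ are nonincreasing. Summing the first inequality in (8) gives $|Q^nf|^2_{\mathsf B}\le C\|f\|^2/(n+1)$. Summing the second from $\lfloor n/2\rfloor$ to $n$ then gives $\|\mathsf BQ^nf\|\le C\|f\|/(n+1)$.

Since $P^a=e^{4C_0\Delta t/h}Q^a$, this proves (2) on $\mathcal W(2c_*)$. The comparability in Step 3 and (9) also give
$$\|G^af\|\le C\big(\|G^wf\|+(\Delta t/h)\|f\|\big).$$
Apply this to $(S^n-I)f=\sum_{k<n}S^kG^wf$. Since $G^w=S-I$ commutes with $S$, we obtain (3).

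Finally, $z\mapsto(P^{w+z(w'-w)})^n$ is a polynomial whose norm is at most $C$ for $|z|\le c_*/|w'-w|$. The Schwarz lemma gives (4). ∎

### A.2 Analysis of the weights

In this subsection $\Delta t\le h_*$, $H\ge1$, and $\pi$ is fixed. Constants $C$ depend only on $(K,m)$. Constants $C_M,c_M$ may also depend on $(\eta,M)$. Given $\eta$, we first choose $M$ large and then $h_*$ small.

Put $R=(8e)^{1+1/\eta}$ and $e_j=h_j^\eta$. We consider complex parameters in the range
$$1\le|x|\le R,\qquad|\zeta|\le M^{1/8}. \tag{10}$$
For small $h_*$, we have $|x|p_j\le e_j$ and $3\sum_je_j\le c_*$.

In both the near and the far case, $\|\phi_I\|_{L^2(\nu)}\le2Kh_j^{1/4}$. Since $M^j\le1/h_j$ and $\eta\le1/32$, for small $h_*$ we get
$$\beta_I:=\frac{|\zeta|^j\|\phi_I\|_{L^2(\nu)}}{|x|p_j}\le2Kh_j^{1/16}\le\frac1{2e}.$$
Let $\mathbb E_I$ integrate over the restart and the action list of $I$, with the states held fixed. Using $q^q\le e^qq!$,
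$$\mathbb E_Ig_I=1,\qquad \mathbb E_IX_I=0,\qquad\mathbb E_I|X_I|^2\le\sum_{q\ge1}(2e^2\beta_I^2)^q\le4e^2\beta_I^2\le1 . \tag{11}$$

Let $\mathbf 1_{j,v}$ be the indicator of $\{s:[u(s)]_j=v\}$. For a cell $I$ of level $j$, with children $I_1,\dots,I_k$ in chronological order, define recursively
$$
\mathsf U_I[w]=\begin{cases}P^w,&j=L,\\ \sum_{v\in\mathcal N_j}\mathbf 1_{j,v}\,\mathsf T_{I_1}[w,v]\cdots\mathsf T_{I_k}[w,v],&j<L,\end{cases}
$$
$$\mathsf T_I[w,v]f(s)=\mathbb E_I\big[g_I\,(\mathsf U_I[w_I]f)(s)\big].$$
In the last formula $s_I=s$, and $w$ and $v$ are the measure and the label of the parent. For cells of level $0$, the operator $\mathsf T_I$ does not depend on $(w,v)$.

For bounded $f$, set
$$\Phi(x,\zeta)=\int\rho_0(s)\Big(\prod_{I\text{ of level }0}\mathsf T_I\Big)f(s)\,ds,$$
with the product in chronological order. The variables drawn at $I$ affect the actions only during $I$. Hence, by the Markov property,
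$$\Phi(x,\zeta)=\mathbb E[\Psi(\zeta)f(s_T)\mid x]\qquad\text{at each node }x=x_l. \tag{12}$$

**Lemma A.2 (Exactness).** *The function $\Phi$ extends to a polynomial in $(x,\zeta)$, and $\Phi(0,1)=\mathbb E^\pi f(s_T)$.*

*Proof.* Call $F(w)$ a polynomial if it is a finite sum of integrals of bounded measurable functions against powers $w^{\otimes k}$. Let $t=xp_j$, and consider
$$\mathbb E_I\big[(1+X_I)F((1-t)\bar w+ty_I)\big] \tag{13}$$
for a fixed measure $\bar w$.

Given $q_I=q$, expand $F$ at $(1-t)\bar w$ in the direction $(t/q)\sum_l\delta_{a_{I,l}}$. Since $\phi_I$ is centered, a term that omits one of the $q$ actions has expectation zero after multiplication by $X_I$. Every surviving term has order at least $q$, and so cancels the factor $t^{-q}$ in $X_I$. Only $q\le\deg F$ contributes. Thus (13) is a polynomial in $(\bar w,x,\zeta)$.

At $t=0$, the only terms left are the $q!$ terms containing each action exactly once. Their total, including the probability $2^{-q}$, is
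$$2^{-q}\,\frac{(2q)^q}{q!}\,q^{-q}\,D^qF(\bar w)\big[(\zeta^j\phi_I\nu)^{\otimes q}\big]=\frac1{q!}D^qF(\bar w)\big[(\zeta^j\phi_I\nu)^{\otimes q}\big].$$
So the value of (13) at $x=0$ is $F(\bar w+\zeta^j\phi_I\nu)$.

Apply this for each $s$, from fine levels to coarse ones. It follows that $\mathsf U_I$ and $\mathsf T_I$ are polynomials in $(w,x,\zeta)$ whose coefficients are bounded kernels. At $(x,\zeta)=(0,1)$, in both the near and the far case,
$$\mathsf T_I[\mu_v,v]f(s)=\mathsf U_I[\mu_{v_I}]f(s).$$
At level $L$, the right-hand side is $P^\pi f(s):=\int P^af(s)\,\pi(a|s)\nu(da)$. By induction it equals $(P^\pi)^{|I|}f(s)$ at every level, where $|I|$ is the number of steps in $I$. ∎

The next proposition is the main estimate. Put $\mathcal W_j=\mathcal W(3\sum_{i\le j}e_i)$. Since $|y_I-\bar w_I|\le3$, a parent measure in $\mathcal W_{j-1}$ produces $w_I\in\mathcal W_j$. So does a restart. Define
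$$D_wf=\Big(|G^wf|^2+\int|G^af|^2\nu(da)\Big)^{1/2},\qquad
[f]_{j,w,\psi}=\min\big\{\|f\|_\psi,\ n^\circ_j\|D_wf\|_\psi\big\}.$$

**Proposition A.3 (Stability).** *Let $M$ be large and then $h_*$ small, and assume (10). For every cell $I$ of level $j$, every $w\in\mathcal W_j$ and every weight with $\operatorname{Lip}\psi\le h_j^{-1/2}$,*
$$\big\|(\mathsf U_I[w]-(P^w)^{|I|})f\big\|_\psi\le e_j\,[f]_{j,w,\psi}. \tag{14}$$
*Moreover, $\|\mathsf T_I\|_{L^2\to L^2}\le C$ for cells of level $0$.*

*Proof.* For $v\in\mathcal N_j$, put
$$\psi_{j,v}(s)=-\frac{|u(s)-v|}{2K\sqrt{h_j}} .$$
This weight has Lipschitz constant at most $\frac12h_j^{-1/2}$. Since $\mathcal N_j$ is $\sqrt{h_j}$-separated in $\mathbb R^m$,
$$\psi_{j,v}\ge-\tfrac12\ \text{ where }\mathbf 1_{j,v}=1,\qquad\sum_{v\in\mathcal N_j}e^{2\psi_{j,v}}\le C. \tag{15}$$

At level $L$, the left side of (14) vanishes. Assume (14) at a level $j\ge1$. Fix $w\in\mathcal W_{j-1}$, and put $S=P^w$.

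*Step 1: one cell.* Let $I$ have level $j$ and $n=|I|$ steps, and let $v\in\mathcal N_{j-1}$. Write
$$\mathsf T_I[w,v]-S^n=E_I+F_I,$$
where $E_If$ is the restriction to the near set $\{|u-v|\le h_j^{1/4}\}$ and $F_If$ is the restriction to its complement. We claim that, whenever $\operatorname{Lip}\psi\le\frac12h_j^{-1/2}$,
$$\|E_If\|_\psi\le Ce_j[f]_{j,w,\psi},\qquad\|F_If\|_\psi\le C[f]_{j,w,\psi}. \tag{16}$$

On the near set there is no restart. Let $w'=w+xp_j(y_I-w)$ and $S'=P^{w'}$. By (11) and the Cauchy–Schwarz inequality at each $s$,
$$\|E_If\|_\psi^2\le2\,\mathbb E_I\|(\mathsf U_I[w']-S^n)f\|_\psi^2 .$$
The induction hypothesis bounds $\|(\mathsf U_I[w']-S'^n)f\|_\psi$ by $e_j[f]_{j,w',\psi}$. By (4), $\|(S'^n-S^n)f\|_\psi\le Ce_j\|f\|_\psi$. We also have
$$S'^n-S^n=xp_j\sum_{k<n}S'^{\,n-1-k}(G^{y_I}-G^w)S^k,$$
so (2) and (3) give
$$\|(S'^n-S^n)f\|_\psi\le Ce_jn^\circ_j\big(\|G^{y_I}f\|_\psi+\|G^wf\|_\psi\big).$$
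By Jensen's inequality, $\mathbb E_I\|G^{y_I}f\|_\psi^2\le\|D_wf\|_\psi^2$. Hence also $\mathbb E_I\|D_{w'}f\|_\psi^2\le C\|D_wf\|_\psi^2$. This proves the bound for $E_I$.

Now consider the part of the far set where $[u]_j=v'$. There the relevant measure is $w'=\mu_{v'}+xp_j(y_I-\mu_{v'})$. With $S'=P^{w'}$, write
$$\mathsf U_I[w']-S^n=(\mathsf U_I[w']-S'^n)+(S'^n-I)-(S^n-I).$$
Use the weight $\psi+\psi_{j,v'}$, which is allowed in (14). By (2) and $S^n-I=\sum_{k<n}S^kG^w$, the last term is bounded by $C\min\{\|f\|,n^\circ_j\|G^wf\|\}$ in this weight. The same holds for the middle term with $w'$ in place of $w$.

Assumption 2 gives $|G^{\mu_{v'}}f|\le KD_wf$ pointwise, so again $\mathbb E_I\|D_{w'}f\|^2\le C\|D_wf\|^2$. Using (11), (14) and (15),
$$\|\mathbf 1_{j,v'}F_If\|_\psi\le C[f]_{j,w,\psi+\psi_{j,v'}} .$$
Square and sum over $v'$, applying (15) to each entry of the minimum separately. This proves (16).

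*Step 2: joining the children.* Let $I$ have level $j-1$ and children $I_1,\dots,I_k$, with $k\le M$. Fix $v\in\mathcal N_{j-1}$ and a weight with $\operatorname{Lip}\psi\le h_{j-1}^{-1/2}$. Put
$$\psi'=\psi+\psi_{j-1,v},\qquad\psi''=\psi+2\psi_{j-1,v}.$$
Both have Lipschitz constant at most $2h_{j-1}^{-1/2}\le\frac12h_j^{-1/2}$. Thus (16) applies to them, as does Lemma A.1 with $h=h_{j-1}$.

Let $n(i)$ be the number of steps of $I$ after $I_i$, so that $n(i)\ge(k-i-1)n^\circ_j$. By (2) and (3),
$$[S^{n(i)}f]_{j,w,\psi'}\le C\min\Big\{\frac{\|f\|_{\psi'}}{\max(1,k-i-1)},\ n^\circ_j\|D_wf\|_{\psi'}\Big\}.$$
Since $Mn_j^\circ=n^\circ_{j-1}$, summing gives
$$\sum_{i\le k}[S^{n(i)}f]_{j,w,\psi'}\le C\log M\;\mathfrak m,\qquad\mathfrak m:=[f]_{j-1,w,\psi'} . \tag{17}$$

Expand $\prod_i(S^{|I_i|}+E_{I_i}+F_{I_i})f-S^{|I|}f$ into at most $3^M$ terms. In each term, the rightmost factor of type $E$ or $F$ acts on some $S^{n(i)}f$, and we estimate it by (16) and (17). For the other factors we use (2), (16) and $[\,\cdot\,]\le\|\cdot\|$. There are three kinds of terms.

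- Those with exactly one $E$ and no $F$ have total $\psi'$-norm at most $Ce_j\log M\,\mathfrak m$. The powers of $S$ to the left of $E$ combine into a single power, so this $C$ does not depend on $M$.
- Those with at least two $E$'s and no $F$ have total $\psi'$-norm at most $C_Me_j^2\,\mathfrak m$.
- In each remaining term, the output of the leftmost $F$ is supported on the far set. On that set,
$$e^{\psi''-\psi'}\le\vartheta_j:=\exp\big(-h_j^{-1/4}/(2K\sqrt M)\big).$$
Use $\psi'$ for this factor and those to its right, and $\psi''$ for those to its left. The total $\psi''$-norm is at most $C_M\vartheta_j\,\mathfrak m$.

By (15), after multiplication by $\mathbf 1_{j-1,v}$ these bounds hold in the $\psi$-norm, up to a factor $e$. Square and sum over $v$, using (15) again. We obtain
$$\|(\mathsf U_I[w]-S^{|I|})f\|_\psi\le\big(C_1e_j\log M+C_M(e_j^2+\vartheta_j)\big)[f]_{j-1,w,\psi},$$
where $C_1$ depends only on $(K,m)$.

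Choose $M$ with $C_1\log M+1\le M^\eta$. Then choose $h_*$ so that $C_M(e_j^2+\vartheta_j)\le e_j$ whenever $h_j\le h_*$. The bracket is now at most $M^\eta e_j=e_{j-1}$, which completes the induction.

*Step 3: level zero.* Such a cell is always far. By (2) and (14), $\mathsf U_I[w']$ has norm at most $C$ in each weight $\psi_{0,v}$, for every $w'\in\mathcal W_0$. As in Step 1, (11) and (15) give
$$\|\mathsf T_If\|_{L^2}^2\le C\sum_{v\in\mathcal N_0}\|f\|^2_{\psi_{0,v}}\le C\|f\|_{L^2}^2 .\qquad∎$$

**Lemma A.4 (Second moment).** *For small $h_*$, there is $C'=C'(K,m,\eta,M,h_*)$ such that $\mathbb E[|\Psi(\zeta)|^2\mid x]\le e^{C'(1+T)}$ at each node $x$, whenever $|\zeta|=M^{-4\eta}$.*

*Proof.* Reveal the variables of each cell at its starting time, and put $\sigma_I=\mathbb E_I|g_I|^2\ge1$. Each factor $|g_I|^2/\sigma_I$ has conditional mean one, so their product is the density of a probability measure $\widetilde{\mathbb P}$. This change of measure alters only the nonanticipative rule that selects the actions. We have
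$$\mathbb E[|\Psi|^2\mid x]=\widetilde{\mathbb E}\prod_I\sigma_I .$$
By (11), $\sigma_I\le(1+4e^2\beta_I^2)/(1-\iota_j)$ for near cells and $\sigma_I\le2|\mathcal N_j|/\iota_j$ for far cells. The cells of level $0$ contribute at most $(2|\mathcal N_0|)^{1+T/h_0}\le e^{C'(1+T)}$.

For a cell $I$ of level $j-1$, let $I'$ range over its children, and put
$$Z_I=h_{j-1}^{-1/2}\max_{I'}|u(s_{I'})-u(s_I)|,\qquad \Upsilon_I=\sum_{I'}\log\sigma_{I'} .$$
Under any nonanticipative control, each component of $u(s_t)$ is an Itô process with drift at most $2K^2$ and quadratic variation rate at most $K^3$. By the exponential martingale inequality, there is $c=c(K,m)>0$ with
$$\widetilde{\mathbb E}\big[e^{cZ_I^2}\mid\mathcal F_I\big]\le2, \tag{18}$$
where $\mathcal F_I$ is the information at the start of $I$.

A near child has $\|\phi_{I'}\|_{L^2(\nu)}\le K\sqrt{h_{j-1}}(Z_I+2)$. A far child forces $Z_I>M^{-1/2}h_j^{-1/4}-1$. Also,
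$$|\zeta|^{2j}p_j^{-2}=M^{-4\eta j}h_0^{-4\eta},\qquad j\le\log(1/h_j).$$
It follows that, for small $h_*$,
$$j(j+1)\Upsilon_I\le C_Mh_0^{-4\eta}h_j(1+Z_I^2)+C_M\log^3(1/h_j)\,\mathbf 1\{Z_I>c_Mh_j^{-1/4}\}.$$
The coefficient of $Z_I^2$ is at most $C_Mh_*^{7/8}$, which we make smaller than $c/2$. By (18) and the inequalities of Cauchy–Schwarz, Jensen and Markov,
$$\widetilde{\mathbb E}\big[e^{j(j+1)\Upsilon_I}\mid\mathcal F_I\big]\le e^{C_Mh_0^{-4\eta}h_j}\Big(1+2e^{C_M\log^3(1/h_j)-c_Mh_j^{-1/2}}\Big)^{1/2}\le e^{C'h_j}.$$

There are at most $(1+T)/h_{j-1}$ cells of level $j-1$. Conditioning on them successively gives
$$\widetilde{\mathbb E}\exp\Big(j(j+1)\sum_{I\text{ of level }j-1}\Upsilon_I\Big)\le e^{C'(1+T)}.$$
Since $\sum_{j\ge1}1/(j(j+1))=1$, Hölder's inequality over the levels finishes the proof. ∎

### A.3 Proof of the main results

**Proof of Theorem 4.1.** Take $\eta=\gamma/66$, and choose $M$ and $h_*$ as in Section A.2. From now on, $C$ depends on $(K,m,\gamma)$.

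If $\Delta t>h_*$ or $H=0$, the ordinary weight is unbiased and has second moment at most $K^{2T/h_*}$. Assume that neither holds.

By Lemma A.2, we may write $\Phi=\sum_{k,n}\Phi_{k,n}x^k\zeta^n$. There are at most $1+MT/h_*$ cells of level $0$. Proposition A.3 and Cauchy's estimate on $|x|=R$, $|\zeta|=M^{1/8}$ therefore give
$$|\Phi_{k,n}|\le e^{C(1+T)}\|\rho_0\|_{L^2}\|f\|_{L^2}\,R^{-k}M^{-n/8}.$$
By (1), (12) and Lemma A.2,
$$\mathbb E[W^\pi f(s_T)]=\sum_{n\le n_0}\sum_k\Phi_{k,n}\sum_lc_lx_l^k,\qquad\mathbb E^\pi f(s_T)=\sum_n\Phi_{0,n}.$$
For $k\le k_0$, we have $\sum_lc_lx_l^k=\mathbf 1\{k=0\}$. For larger $k$, we use $x_l\le2$ and
$$\sum_l|c_l|\le\sum_l\frac{(2k_0)^{k_0}}{l!\,(k_0-l)!}\le(4e)^{k_0}.$$
Hence, for some $C_2=C_2(K,m,\gamma)$, the bias is at most
$$e^{C_2(1+T)}\big(M^{-n_0/8}+(8e/R)^{k_0}\big)\|\rho_0\|_{L^2}\|f\|_{L^2}.$$

Let $\tau'=\frac12\tau e^{-C_2(1+T)}$. Choose the least positive integers $n_0,k_0$ for which both terms in the bracket are at most $\tau'$. This proves the bias bound.

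Since $8e/R=(8e)^{-1/\eta}$, this choice gives $(8e)^{k_0}\le C\tau'^{-\eta}$ and $M^{4\eta n_0}\le C\tau'^{-32\eta}$. Lemma A.4 and Cauchy's formula give $\mathbb E[|\Psi_n|^2\mid x]^{1/2}\le e^{C(1+T)}M^{4\eta n}$. Since $(k_0+1)|c_l|\le(8e)^{k_0}$,
$$\mathbb E[(W^\pi)^2]^{1/2}\le e^{C(1+T)}(8e)^{k_0}M^{4\eta n_0}\le e^{C(1+T)}\tau^{-33\eta}.$$
As $66\eta=\gamma$, the theorem follows. ∎

**Proof of Theorem 4.2.** Under any policy, the martingale part $\mathcal M_T$ of $s_T$ satisfies $\mathbb E^\pi e^{y\cdot\mathcal M_T}\le e^{KT|y|^2/2}$. For $T>0$, averaging over $y\sim N(0,(2KT)^{-1}I)$ gives
$$\mathbb E^\pi e^{|\mathcal M_T|^2/(4KT)}\le2^{d/2}.$$
Combine this with $|b|\le K$ and the tail bound on $\rho_0$. For large $C_K$, we get $\mathbb P^\pi(|s_T|>\varrho_T)\le\varepsilon/(8K)$.

Let $f=r_\lambda^\pi(T,\cdot)\mathbf 1\{|s|\le\varrho_T\}$. Assumption 2 gives $|r_\lambda^\pi|\le K$, so the truncation changes the expected reward by at most $\varepsilon/8$. The ball has volume at most $(20\varrho_T^2/d)^{d/2}$, and $(1+d^{-1}\log(1/\varepsilon))^d\le1/\varepsilon$. Hence there is $C_3=C_3(K)\ge2$ with
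$$8\,\|\rho_0\|_{L^2}\|f\|_{L^2}\le(2+T)^{C_3d}\,\varepsilon^{-1}.$$

Apply Theorem 4.1 with $\gamma/C_3$ in place of $\gamma$ and with $\tau=\varepsilon^2(2+T)^{-C_3d}$. Integrating first over the final action, and then over $T$, gives
$$|\mathbb EY^\pi-J_{\Delta t}[\pi]|\le\frac\varepsilon4,\qquad
\mathbb E(Y^\pi)^2\le V:=K^2\varepsilon^{-\gamma}\sum_i\omega_ie^{C(1+t_i)}(2+t_i)^{\gamma d}.$$

By Chebyshev's inequality, the average over a group of at least $64V/\varepsilon^2$ episodes lies within $\varepsilon/4$ of $\mathbb EY^\pi$ with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\log(|\Pi|/\alpha)\rceil$ such averages fails to do so with probability at most $\alpha/|\Pi|$.

After enlarging $C$, the stated $N$ provides groups of this size. A union bound gives the first assertion. The second follows because $\widehat\pi$ maximizes $\widehat J$. ∎

**Proof of Theorem 4.4.** Let $k=\lfloor cd^{1/6}\rfloor$ and $D=\lfloor d/(k+1)\rfloor$. Split the state into blocks $s^0,\dots,s^k\in\mathbb R^D$. Any remaining coordinates are independent Brownian motions. Take $\rho_0=N(0,I)$, $b=0$, $\mathcal A=\{-1,1\}$ with $\nu$ uniform, and $\mu(a|u)=1+a(2u-1)$ for $u\in[0,1]$.

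Fix $\theta\in C_c^\infty(0,1)$ with $0\le\theta\le1$ and $\theta=1$ on $[\frac14,\frac34]$. Define
$$z(s)=\frac{|s^0|^2}{D}-1,\qquad\theta_l(s)=\theta(kz(s)-l+1),\qquad1\le l\le k .$$
Let $\Sigma$ be block diagonal, equal to $I$ on block $0$ and to $(2+a\theta_l(s))I$ on block $l$. For $\xi\in\{-1,1\}^k$, let $\pi_\xi$ be the policy with mean action $k^{-1}\sum_l\xi_l\theta_l(s)$.

The functions $\theta_l$ have disjoint supports, on which $|s^0|^2\le2D$. Thus $|\nabla\theta_l|\le Ck/\sqrt D\le C$, and $\nabla^2\theta_l$ has nuclear norm at most $Ck$. Also $\operatorname{div}\Sigma=0$. The model and the policies therefore satisfy the assumptions with an absolute constant $K$.

Put $Y_l(s)=|s^l|^2/D-3$. By Itô's formula, $Y_l(s_1)$ differs from $\int_0^1a_t\theta_l(s_t)\,dt$ by a term with second moment at most $C/D$. Freezing $\theta_l(s_t)$ at the grid times adds an error with second moment at most $Ck^2\Delta t$. Replacing each action by its conditional mean adds a martingale with second moment at most $\Delta t$. Hence, under $\pi_\xi$,
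$$Y_l(s_1)=\frac{\xi_l}k\sum_{i<H}\Delta t\,\theta_l(s_{t_i})^2+\mathrm{err}_l,\qquad\mathbb E\,\mathrm{err}_l^2\le C(D^{-1}+k^2\Delta t).$$

By Doob's inequality, $\sup_{t\le1}|z(s_t)-t|\le1/(8k)$ except with probability $Ck^2/D$. On this event, each of the sums above is at least $1/(8k)$. By Chebyshev's inequality, the sign pattern of $(Y_l(s_1))_{l\le k}$ equals $\xi$ except with probability
$$C\big(k^5/D+k^7\Delta t\big)\le0.1,$$
provided $c$ is small and $d$ is large.

Let $r_\xi(t,s,a)$ equal $1$ if $t=1$ and $(Y_l(s))_{l\le k}$ has sign pattern $\xi$, and $0$ otherwise. Under $r_\xi$, the policy $\pi_\xi$ has value at least $0.9$, and every other policy in the class has value at most $0.1$. A successful learner must therefore return $\pi_\xi$.

Run the learner with the identically zero reward. Its $N$ sign patterns at time $1$, together with the index of its output, form a set of at most $N+1$ elements. Whenever $\xi$ lies outside this set, the run under $r_\xi$ with the same randomness is identical, and it fails. Averaged over a uniform $\xi$, the probability of success is thus at most $(N+1)2^{-k}$. It is at least $\frac23$ only if $N\ge\frac23\,2^k-1$. ∎
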